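# Planning in contracting switched systems with priced modes: a sharp branching factor for every discount

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of optimistic planning in a switched system is governed by a branching factor that is rarely known. We consider deterministic systems with exponentially contracting modes on a compact state space, Lipschitz stage costs and an optional dwell-time constraint. Each mode is charged a constant price, and nothing else is varied. For every discount factor $\gamma$, we find the best bound on the branching factor that holds for all such systems at almost every price. This bound equals one if and only if $\gamma$ is not a root of a nonzero polynomial with coefficients $-1,0,1$. In that case, which includes all rational and all transcendental $\gamma$, the optimal cost is certified to accuracy $\varepsilon$ with $\varepsilon^{-o(1)}$ simulations. For two modes, the exceptional prices have Hausdorff dimension zero. If $\gamma$ avoids a fixed set of dimension zero, more holds at almost every price: all optimal trajectories converge to finitely many limit cycles, $O(\log 1/\varepsilon)$ simulations suffice, and a finite-budget receding-horizon planner is exactly optimal after a transient. The bound on the branching factor fails for modes that are only nonexpansive.

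*Key words:* Switched systems; optimal control; planning; limit cycles; Mahler measure.

## 1 Introduction

Optimistic planning (OP) [16] solves discounted control problems with finitely many actions by best-first tree search. Buşoniu, Daafouz, Bragagnolo and Morărescu [7] used it to certify optimal and worst-case costs of nonlinear switched systems, and extended it to dwell-time constraints. Their guarantees depend on the branching factor $\kappa$ of a near-optimal tree: accuracy $\varepsilon$ costs about $\varepsilon^{-\log\kappa/\log(1/\gamma)}$ simulations. For two modes and $\gamma=0.98$, as in their double-tank example, this exponent may lie anywhere between 0 and 34. In [7], $\kappa$ is evaluated for specially constructed rewards. Later planners adapt to unknown parameters [2] or exploit stabilizability [13], but do not say which value of $\kappa$ a given plant will have.

We study this question for an arbitrary contracting system with Lipschitz cost. Only the *price* of the modes is allowed to vary. For two modes this is a single number, such as the price of running a pump or the set-point of a linear plant. The contributions are as follows.

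- Let $R(\gamma)$ be the growth rate of the largest family of equally long mode sequences that have the same discounted usage of every mode. Then $\kappa\le R(\gamma)$ for all prices outside a set of Hausdorff codimension at least one (Theorem 10). No smaller bound holds for all systems (Theorem 11).
- Hence $\kappa=1$ at almost every price, for every such system, exactly when $\gamma$ is not a root of a nonzero polynomial with coefficients $-1,0,1$ (Corollary 12). This classifies all $\gamma\in(0,1)$.
- For $\gamma$ outside a system-independent set of dimension zero, and prices outside a closed set of codimension at least one, optimal switching is eventually periodic and OP converges exponentially (Theorem 15).

The closest earlier results perturb much more than a price. Smoothed analyses of discounted problems on finite graphs randomize the edge weights [1,18]. In ergodic optimization, which concerns average costs, zero entropy and periodicity are known for generic or prevalent costs in infinite-dimensional spaces [20,8,14]. Particular scalar problems have been solved explicitly [9], and a predictive controller can be designed to stabilize a prescribed cycle [23]. For piecewise contractions, typical periodicity holds on the interval outside a set of dimension zero [10]. In higher dimension, Gaivão and Pires [11] derive it from two hypotheses: zero entropy, and transversal motion of the switching surfaces. Neither can be taken for granted here, because the surfaces are defined by an unknown value function. Indeed, both fail on open sets of prices in the systems of Theorem 11. Our last covering argument, in Section 5, follows the scheme of [11].

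The arithmetic condition is the absence of exact overlaps, familiar from Bernoulli convolutions [12,15,21,22,17]. We borrow ideas from that literature, credited in Section 4.3, but none of its dimension theorems. The main new step is inequality (7). It expresses that a short block of a near-optimal sequence can nearly be recovered from its surroundings, which limits the number of such sequences.

Section 2 states the problem and Section 3 recalls OP. Section 4 determines the branching factor, and Section 5 treats limit cycles and the closed loop. Section 6 gives examples and Section 7 concludes.

**List of symbols and notations**

| Symbol | Meaning |
|---|---|
| $S,\ M$ | set of modes, its size |
| $\gamma,\ \lambda$ | discount factor, contraction rate |
| $\theta,\ s,\ \phi$ | price, usage of a mode, discounted usage |
| $J_\theta,\ V_\theta,\ \Delta_\theta$ | cost, optimal cost, one-step loss |
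| $W_d,\ \kappa,\ n(\varepsilon)$ | tree width, branching factor, budget |
| $\mathcal L_\ell,\ N_\ell,\ h$ | near-optimal paths, their number, their entropy |
| $F,\ R$ | largest cluster of usages, its growth rate |
| $\dim,\ \mathfrak M$ | Hausdorff dimension, Mahler measure |
| $C$ | a constant whose value may change |

## 2 Problem statement

Let $S$ be a set of $M\ge2$ modes. Admissible switching is described by a finite directed graph with edges labeled by modes. Every vertex has at least one outgoing edge, and its outgoing edges have distinct labels. One vertex with $M$ loops gives unconstrained switching. For a minimum dwell time $\delta$, the vertices record the current mode and its age, capped at $\delta$. Maximum dwell times and periodic restrictions are also of this form.

Each vertex $q$ carries a nonempty compact metric space $X_q$, and a *state* is a point of one of these spaces. An edge $e$ from $q$ to $q'$ has continuous dynamics $f_e:X_q\to X_{q'}$ and a stage cost $g(\cdot,e)$. For a finite path $w$ starting at $q$, let $f_w$ be the composed dynamics, $|w|$ the length, and $X_w=f_w(X_q)$.

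**Assumption 1** *The functions $g(\cdot,e)$ are Lipschitz. There are $C_0>0$ and $\lambda\in(0,1)$ such that $\operatorname{diam}X_w\le C_0\lambda^{|w|}$ for every path $w$.*

This holds when the modes contract a common metric. It also holds when the system is uniformly incrementally exponentially stable only under the switching constraint.

Fix an injective *usage* map $s:S\to\mathbb Z^m$ and a discount factor $\gamma\in(0,1)$. For a finite or infinite path or mode sequence with labels $\sigma_t$, put $\phi=\sum_t\gamma^ts(\sigma_t)$. At the price $\theta\in\mathbb R^m$, an infinite path $\omega=(e_0,e_1,\dots)$ from $x=x_0$ costs

$$J_\theta(x,\omega)=\sum_{t\ge0}\gamma^tg(x_t,e_t)+\theta^\top\phi(\omega),\qquad x_{t+1}=f_{e_t}(x_t).\tag{1}$$

We seek $V_\theta(x)=\min_\omega J_\theta(x,\omega)$, which is problem PO of [7]. Its worst-case problem PW follows by changing the signs of $g$ and $\theta$.

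*Standard pricing* means that $m=M-1$ and $s$ takes the values $0$ and the unit vectors. Every mode then has its own price, with one price normalized to zero. Unmarked norms on $\mathbb R^m$ are maximum norms. We write $H=\operatorname{diam}s(S)$ and $\bar H=H/(1-\gamma)$, so $H=1$ under standard pricing.

**Definition 2** *Let $F(k,r)$ be the largest size of a set $\mathcal A\subset S^k$ with $\operatorname{diam}\phi(\mathcal A)\le r$. Put*

$$R(\gamma)=\sup_kF(k,0)^{1/k}=\lim_{k\to\infty}F(k,0)^{1/k}.$$

*The discount factor is resonant if $R(\gamma)>1$.*

The limit exists because concatenation makes $F(k,0)$ supermultiplicative. Note that $R$ does not involve the dynamics or the cost.

Resonance means that two different sequences of equal length have the same $\phi$. Under standard pricing, this happens exactly when $\gamma$ is a root of a nonzero polynomial with coefficients $-1,0,1$. No rational $\gamma\in(0,1)$ is such a root. The value $\gamma=(\sqrt5-1)/2$ is one, since the sequences $100$ and $011$ have equal usage.

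## 3 Background: Optimistic planning

Define the one-step loss of an edge $e$ with label $\sigma$ by

$$\Delta_\theta(x,e)=g(x,e)+\theta^\top s(\sigma)+\gamma V_\theta(f_e(x))-V_\theta(x).$$

It is continuous in $(\theta,x)$, and by Bellman's equation its minimum over $e$ is zero. Telescoping gives

$$J_\theta(x,\omega)-V_\theta(x)=\sum_t\gamma^t\Delta_\theta(x_t,e_t).\tag{2}$$

We call this sum the *regret*, also for finite paths.

Adding a constant to all stage costs changes no regret. For each $\theta$ we may therefore suppose that the priced stage costs lie in some interval $[0,G]$. Set $\Gamma=G/(1-\gamma)$. The exceptional sets of prices below do not depend on this normalization.

OP grows a tree of paths from the initial state. Let $c(w)$ be the discounted cost accumulated along $w$. At each iteration, OP expands a leaf with the smallest $c(w)$ by simulating all admissible next edges. At the end it returns a leaf minimizing $c(w)+\Gamma\gamma^{|w|}$, together with the interval

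$$\Big[\min_{\text{leaves}}c(w),\ \min_{\text{leaves}}\big(c(w)+\Gamma\gamma^{|w|}\big)\Big].$$

On the dwell-time graph, this is the algorithm OP$\delta$ of [7].

Let $\mathcal T_d(x)$ be the set of paths of length $d$ from $x$ with regret at most $\Gamma\gamma^d$. Define

$$W_d=\sup_x|\mathcal T_d(x)|,\qquad\kappa(\theta)=\limsup_{d\to\infty}W_d^{1/d}.$$

This is the branching factor of [7], made uniform in the initial state. Let $n(\varepsilon)$ be the number of expansions that guarantees an interval of length at most $\varepsilon$ from every state. Each expansion uses at most $M$ simulations.

**Lemma 3** ([16,7]) *The interval contains $V_\theta(x)$, and its length bounds the regret of the returned path. If $\Gamma\gamma^D\le\varepsilon$, then $n(\varepsilon)\le1+\sum_{d<D}W_d$.*

*Proof:* Every completion of $w$ costs between $c(w)$ and $c(w)+\Gamma\gamma^{|w|}$, which gives the first statement. An expanded node has $c(w)\le V_\theta(x)$, so it belongs to $\mathcal T_{|w|}(x)$. The intervals are nested, and the interval has length at most $\Gamma\gamma^d$ when a node of depth $d$ is expanded. ∎

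## 4 Determining the branching factor

We first bound $\kappa$ by an entropy. Next we use the price to obtain a recursion for that entropy, and then solve the recursion using the arithmetic of $\gamma$. Assumption 1 is in force except in Proposition 13.

### 4.1 Entropy of near-optimal paths

A path is *$\eta$-good from $x$* if all its one-step losses are at most $\eta$. A finite $\eta$-good path can be continued optimally to an infinite one.

Let $\mathcal L_\ell(\theta)$ be the set of paths of length $\ell$ that are $\lambda^\ell$-good from some state, and let $N_\ell(\theta)$ be its size. Any subpath of length $\ell'$ of such a path belongs to $\mathcal L_{\ell'}(\theta)$. Hence $N_\ell$ is submultiplicative, and

$$h(\theta):=\lim_{\ell\to\infty}\frac{\log N_\ell(\theta)}{\ell}=\inf_\ell\frac{\log N_\ell(\theta)}{\ell}.\tag{3}$$

For a set $U$ of prices, define $\mathcal L_\ell(U)=\bigcup_{\theta\in U}\mathcal L_\ell(\theta)$, and define $N_\ell(U)$ and $h(U)$ in the same way. A *rational cube* is an open cube with rational vertices.

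**Lemma 4** *(i) For each $\theta$ and $\ell$, there is a neighborhood $U$ of $\theta$ with $\mathcal L_\ell(U)=\mathcal L_\ell(\theta)$. Consequently, $h(\theta)$ is the infimum of $h(U)$ over the rational cubes containing $\theta$. (ii) $\kappa(\theta)\le e^{h(\theta)}$.*

*Proof:* If a path of length $\ell$ is not in $\mathcal L_\ell(\theta)$, its largest loss exceeds $\lambda^\ell$ from every initial state. By compactness, this remains true at nearby prices. There are finitely many such paths, so (i) follows using (3).

By (2), every path in $\mathcal T_d(x)$ satisfies

$$\Delta_\theta(x_t,e_t)\le\Gamma\gamma^{d-t},\qquad0\le t<d.\tag{4}$$

Fix $\ell$, and choose $j$ with $\Gamma\gamma^j\le\lambda^\ell$. The first $d-j$ edges form a $\lambda^\ell$-good path, so $W_d\le N_\ell^{d/\ell}M^{\ell+j}$. Let $d\to\infty$ and then $\ell\to\infty$. ∎

### 4.2 The effect of the price

A price cannot separate two paths with equal usage, so it need not break ties. We show instead that near-optimal continuations of a given past usually have almost equal usage. For $|w|=\ell$, define the *spread*

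$$D_\theta(w)=\operatorname{diam}\{\phi(\omega):\omega\text{ is infinite and }\lambda^\ell\text{-good from some state in }X_w\}.$$

The next lemma is a quantitative form of the almost-everywhere differentiability of concave functions, in the spirit of isolation arguments [3].

**Lemma 5** *For each rational cube $U$ there is $C$ such that the following holds. For every path $w$ of length $\ell\ge1$ and every $r>0$, the set $\{\theta\in U:D_\theta(w)>r\}$ meets at most $Cr^{-2}\lambda^{-(m-1)\ell}$ cells of the cubic grid with mesh $\lambda^\ell$.*

*Proof:* Fix $y\in X_w$ and put $v(\theta)=V_\theta(y)$. This function is concave. For $x\in X_w$ and any continuation $\omega$, Assumption 1 gives

$$|J_\theta(x,\omega)-J_\theta(y,\omega)|\le C\lambda^\ell,\tag{5}$$

with $C$ independent of $\theta$ and $w$. The same bound holds for $|V_\theta(x)-V_\theta(y)|$.

Suppose that a cell contains $\theta\in U$ with $D_\theta(w)>r$. Choose two paths $\omega,\omega'$ from the definition of the spread, and a coordinate $i$, with $\phi_i(\omega)-\phi_i(\omega')>r$. By (2) and (5), both paths have regret $O(\lambda^\ell)$ from $y$. Regrets are $m\bar H$-Lipschitz in the price. So at every $\theta'$ in the cell, both regrets are at most $\eta:=C_1\lambda^\ell$, where $C_1>0$ depends only on the system.

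Let $\tau=4\eta/r$ and let $\mathbf 1_i$ be the $i$th unit vector. Use $\omega'$ as a candidate at the price $\theta'+\tau\mathbf 1_i$, and $\omega$ at the price $\theta'-\tau\mathbf 1_i$. This gives

$$\psi_i(\theta'):=2v(\theta')-v(\theta'+\tau\mathbf 1_i)-v(\theta'-\tau\mathbf 1_i)\ge\tau r-2\eta=2\eta.\tag{6}$$

By concavity, $\psi_i\ge0$ everywhere. Its integral along a line parallel to $\mathbf 1_i$ equals $\tau^2$ times the total decrease of the slope of $v$ on that line. This is at most $\tau^2\bar H$.

All the cells in question lie in a fixed bounded set. By (6) and Fubini's theorem, their total volume is at most $C\tau^2/\eta\le C\lambda^\ell/r^2$. Divide by the volume $\lambda^{m\ell}$ of one cell. ∎

**Proposition 6** *There is a set $\Theta\subset\mathbb R^m$ with $\dim\Theta\le m-1$ such that, for each $\theta\notin\Theta$, there are $\alpha>0$ and $\ell_0$ with*

$$N_{2\ell+k}(\theta)\le N_\ell(\theta)^2\Big(F(k,e^{-\alpha\ell})+M^ke^{-\alpha\ell}\Big)\qquad\text{for all }\ell\ge\ell_0,\ k\ge1.\tag{7}$$

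*Proof:* Let $\Theta$ be the set of prices for which no such $\alpha,\ell_0$ exist. Fix $a>0$ and a rational cube $U$. Call a cell of mesh $\lambda^\ell$ *bad* if it meets $\{\theta\in U:D_\theta(w)>\lambda^{a\ell}\}$ for more than $\lambda^{a\ell}N_\ell(U)$ paths $w\in\mathcal L_\ell(U)$.

By Lemma 5 and double counting, there are at most $C\lambda^{-(m-1+3a)\ell}$ bad cells. Therefore the set $B_U$ of points lying in bad cells for infinitely many $\ell$ has dimension at most $m-1+3a$. We show that $\Theta\subset\bigcup_UB_U$. This suffices, since the union is countable and $a$ is arbitrary.

Take $\theta$ outside the union. By Lemma 4, choose $U\ni\theta$ with $h(U)<h(\theta)+\frac a2\log(1/\lambda)$. For large $\ell$, (3) gives

$$N_\ell(U)\le\lambda^{-a\ell/2}e^{h(\theta)\ell}\le\lambda^{-a\ell/2}N_\ell(\theta).$$

Thus, for large $\ell$, at most $\lambda^{a\ell/2}N_\ell(\theta)$ paths in $\mathcal L_\ell(\theta)$ have spread above $\lambda^{a\ell}$.

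Write a member of $\mathcal L_{2\ell+k}(\theta)$ as $wuw'$, with $w,w'\in\mathcal L_\ell(\theta)$ and $|u|=k$. The members with $D_\theta(w)>\lambda^{a\ell}$ number at most $\lambda^{a\ell/2}N_\ell(\theta)^2M^k$.

For the others, fix $w$ and $w'$, and consider two possible middle blocks $u,\tilde u$. Both $uw'$ and $\tilde uw'$ are $\lambda^\ell$-good from states in $X_w$. Continue them optimally and subtract their usages. The contribution of $w'$ cancels, so

$$\|\phi(u)-\phi(\tilde u)\|\le D_\theta(w)+\bar H\gamma^{k+\ell}\le\lambda^{a\ell}+\bar H\gamma^\ell.$$

Choose $\alpha>0$ with $e^{-\alpha}>\max\{\lambda^{a/2},\gamma\}$. For large $\ell$, the right side is at most $e^{-\alpha\ell}$. Given $w$, the path $u$ is determined by its labels, so there are at most $F(k,e^{-\alpha\ell})$ choices for it. This proves (7). ∎

### 4.3 The effect of the discount factor

We now estimate $F$. Let $\mathcal P_k$ be the set of nonzero integer polynomials of degree less than $k$ whose coefficients are at most $H$ in absolute value. The Mahler measure of $Q=a\prod(z-\xi_i)$ is $\mathfrak M(Q)=|a|\prod\max\{1,|\xi_i|\}$. It is multiplicative. We use three classical facts.

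**(F1)** $\mathfrak M(Q)\le\|Q\|_2$, the Euclidean norm of the coefficients [4].

**(F2)** Let $\xi$ be algebraic of degree $d$, and let its minimal polynomial over $\mathbb Z$ have Mahler measure $\mu$. Let $P$ be an integer polynomial of degree less than $n$ whose coefficients have absolute sum $\Lambda$. If $P(\xi)\ne0$, then $|P(\xi)|\ge\Lambda^{-d}\mu^{-n}$ (Liouville's inequality; see [4,12]).

**(F3)** Distinct roots of a square-free integer polynomial $Q$ of degree $n\ge2$ are more than $n^{-(n+2)/2}\mathfrak M(Q)^{1-n}$ apart [19].

Apply (F3) to the square-free part of a product of two members of $\mathcal P_k$, and use (F1). For large $k$, it follows that distinct roots of members of $\mathcal P_k$ are at least $k^{-4k}$ apart.

The next lemma is standard.

**Lemma 7** *Given $\rho\in(0,1)$, put $\rho'=(1+\rho)/2$. There are an integer $Z\ge1$ and $C,t_0>0$ with the following property. Let $P$ be a power series with integer coefficients bounded by $H$ and $P(0)\ne0$. Then $P$ has at most $Z$ zeros in $|z|<\rho'$, counted with multiplicity. If $|z|\le\rho$ and $|P(z)|\le t<t_0$, then $z$ is within $Ct^{1/Z}$ of one of them.*

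*Proof:* We have $|P(0)|\ge1$ and $|P(z)|\le H/(1-|z|)$, so Jensen's formula bounds the number of zeros. Divide $P$ by the Blaschke factors of these zeros for the disc of radius $\rho'$. The quotient has no zeros in the disc, is bounded by $H/(1-\rho')$, and has modulus at least one at the origin. By Harnack's inequality, its modulus is bounded below on $|z|\le\rho$ by a positive constant. The factor belonging to a zero $\xi$ has modulus at least $|z-\xi|/2$, which gives the claim. ∎

Breuillard and Varjú showed that a large Mahler measure forces nearly maximal entropy for Bernoulli convolutions; see [6] and [22, Theorem 9]. We need a counting version.

**Lemma 8** *For each $c>0$ there is $\mu_0\ge2$ with the following property. If $Q\in\mathbb Z[z]$ has $\mathfrak M(Q)>\mu_0$, then for every $k$ at most $e^{ck}$ elements of $\mathcal P_k\cup\{0\}$ are multiples of $Q$ in $\mathbb Z[z]$.*

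*Proof:* Put $\mu=\mathfrak M(Q)$. The multiples of degree less than $k$ form a lattice with basis $Q,zQ,z^2Q,\dots$, of rank at most $k$. Each Gram–Schmidt vector of this basis has the form $QT$ with $T$ real and monic. By (F1), its length $\mu_j$ is at least $\mu$.

For $P=\sum_jn_jz^jQ$ we have $\|P\|_2^2=\sum_j\mu_j^2(n_j+y_j)^2$, where $y_j$ depends only on the $n_i$ with $i>j$. When the numbers $|n+y|$, $n\in\mathbb Z$, are listed in increasing order starting from index zero, the $i$th is at least $i/2$. Hence

$$\sum_{n\in\mathbb Z}e^{-\mu_j^2(n+y)^2/\mu}\le(1-e^{-\mu/4})^{-1}\qquad\text{for all real }y.$$

Summing successively over $n_0,n_1,\dots$ gives $\sum_Pe^{-\|P\|_2^2/\mu}\le(1-e^{-\mu/4})^{-k}$. The polynomials to be counted have $\|P\|_2^2\le H^2k$. Their number is thus at most $\big(e^{H^2/\mu}/(1-e^{-\mu/4})\big)^k$, and the base tends to one as $\mu\to\infty$. ∎

The following alternative covers every $\gamma$. Root separation is used as in [5]. The last step adapts Varjú's observation that a close algebraic approximant of bounded Mahler measure creates a scale of exponential separation [22, Proposition 12].

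**Proposition 9** *For every $\gamma\in(0,1)$ and $c>\log R(\gamma)$, there is $b>0$ such that at least one of the following holds:*

*(A) $F(k,e^{-bk})\le e^{ck}$ for infinitely many $k$;*

*(B) $F(k,k^{-bk})\le e^{ck}$ for all large $k$.*

*If $\gamma$ is algebraic, there is $b$ with $F(k,e^{-bk})=F(k,0)$ for all $k$.*

*Proof:* For $u,\tilde u\in S^k$, each coordinate of $\phi(u)-\phi(\tilde u)$ equals $P(\gamma)$ for some $P\in\mathcal P_k\cup\{0\}$. If $\gamma$ is algebraic, (F2) shows that the nonzero values exceed $e^{-bk}$ in modulus, for a suitable $b$. This proves the last statement, and with it (A).

Let $\gamma$ be transcendental. Take $Z$ from Lemma 7 with $\rho=\gamma$, and set $p=8(Z+1)$. Suppose that (B) fails for $b=Z(p+1)$. Then, for arbitrarily large $k$, more than $e^{ck}$ sequences of length $k$ have usages within $k^{-bk}$ of each other. We derive (A), with a different constant. Throughout, $k$ is such a value and is sufficiently large.

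*Step 1: an algebraic approximant.* Since $s$ is injective, some coordinate of $s$ maps these sequences to more than $e^{ck/m}$ distinct integer sequences. Subtracting one of them from all gives more than $e^{ck/m}$ elements of $\mathcal P_k\cup\{0\}$ with $|P(\gamma)|\le k^{-bk}$.

Divide each nonzero $P$ by the largest possible power of $z$, and apply Lemma 7. It has a root within $C(\gamma^{-k}k^{-bk})^{1/Z}\le k^{-pk}$ of $\gamma$. By root separation, these roots all equal one number $\xi$. By Gauss's lemma, the minimal polynomial of $\xi$ divides all our polynomials in $\mathbb Z[z]$. Lemma 8, applied with $c/m$, bounds its Mahler measure by a constant $\mu_0$ independent of $k$. Its degree is less than $k$.

*Step 2: a separated scale.* Put

$$T=\log\frac1{|\gamma-\xi|},\qquad n=\Big\lfloor\frac{T}{4\log\mu_0}\Big\rfloor.$$

Then $pk\log k\le T<\infty$ and $n\le T$. Take any $P\in\mathcal P_n$, and let $j\ge0$ be its order of vanishing at $\xi$. Lemma 7 gives $j\le Z$. The integer polynomial $P^{(j)}/j!$ has absolute coefficient sum at most $HT^{Z+1}$. By (F2),

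$$|P^{(j)}(\xi)|/j!\ \ge\ (HT^{Z+1})^{-k}\mu_0^{-n}\ \ge\ e^{-T/2}.$$

For the last inequality, note that $\mu_0^n\le e^{T/4}$. Also, $k\log(HT^{Z+1})/T$ decreases in $T$, and its value at $T=pk\log k$ tends to $1/8$ as $k\to\infty$.

The polynomials $P$ are uniformly bounded on a fixed complex neighborhood of $\gamma$. Taylor's formula at $\xi$ and Cauchy's estimates therefore give

$$|P(\gamma)|\ge e^{-jT}\big(e^{-T/2}-Ce^{-T}\big)>e^{-(Z+1)T}\ge e^{-b'n},$$

where $b'=8(Z+1)\log\mu_0$. Hence $F(n,e^{-b'n})=1$. Since $n\to\infty$ with $k$, (A) holds. ∎

### 4.4 The branching factor and its sharpness

**Theorem 10** *Let Assumption 1 hold and let $\gamma\in(0,1)$. There is a set $\Theta$ with $\dim\Theta\le m-1$ such that every price $\theta\notin\Theta$ has the following properties.*

*(i) $\kappa(\theta)\le e^{h(\theta)}\le R(\gamma)$. Consequently, as $\varepsilon\to0$,*

$$n(\varepsilon)\le\varepsilon^{-\frac{\log R(\gamma)}{\log1/\gamma}-o(1)}.$$

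*(ii) If $\gamma$ is algebraic and not resonant, there are $\nu<1$ and $C$, depending on the system and on $\theta$, such that $n(\varepsilon)\le\exp\big(C(\log1/\varepsilon)^\nu\big)$ for small $\varepsilon$.*

*Proof:* Take $\Theta$ and $\alpha$ from Proposition 6, and omit $\theta$ from the notation. For (i), Lemmas 3 and 4 reduce the claim to showing that $h\le c$ for each $c>\log R(\gamma)$. Apply Proposition 9.

In case (A), choose an integer $B$ with $\alpha B\ge\max\{b,\log M\}$, and put $\ell=Bk$ in (7). For infinitely many $k$,

$$N_{(2B+1)k}\le2e^{ck}N_{Bk}^2.$$

Taking logarithms and dividing by $k$ gives $(2B+1)h\le c+2Bh$ in the limit. So $h\le c$.

In case (B), one scale is not enough, and we accumulate a small gain over all scales. Put $k(\ell)=\lfloor\alpha\ell/(b\log\ell)\rfloor$. For large $\ell$ and $k=k(\ell)$, we have $e^{-\alpha\ell}\le k^{-bk}$ and $M^k\le e^{\alpha\ell}$. Thus (7) gives $N_{2\ell+k}\le2e^{ck}N_\ell^2$. In terms of $u(\ell)=\log(2N_\ell)-c\ell$, this reads

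$$u(2\ell+k(\ell))\le2u(\ell).$$

Start from a large $\ell_0$ and set $\ell_{j+1}=2\ell_j+k(\ell_j)$. Then $u(\ell_j)\le2^ju(\ell_0)$. Since $\log\ell_j=O(j)$, the series $\sum_jk(\ell_j)/\ell_j$ diverges, and therefore $\ell_j/2^j\to\infty$. Hence $h-c=\lim_ju(\ell_j)/\ell_j\le0$.

For (ii), we have $F(k,e^{-bk})=1$ for all $k$. Put $\beta=\alpha/\max\{b,\log M\}$ and $\ell_{j+1}=2\ell_j+\lfloor\beta\ell_j\rfloor$, with $\ell_0$ large. Inequality (7) gives $2N_{\ell_{j+1}}\le(2N_{\ell_j})^2$, while $2+\beta/2\le\ell_{j+1}/\ell_j\le2+\beta$. Thus

$$\log N_{\ell_j}\le C\ell_j^\nu,\qquad\nu=\frac{\log2}{\log(2+\beta/2)}<1.$$

Now cut the paths of $\mathcal T_d(x)$ into blocks, from left to right. By (4), there are $c_1\in(0,1)$ and $p_0$ such that, when $p\ge p_0$ edges remain, the next $\ell$ edges form a member of $\mathcal L_\ell$ for every $\ell\le c_1p$. Enlarge $p_0$ so that $c_1p_0\ge\ell_0$, and always take the largest $\ell_j\le c_1p$. This length is at least $c_1p/(2+\beta)$, so $p$ decreases geometrically until it falls below $p_0$. Summing over the blocks gives $\log W_d=O(d^\nu)$. Lemma 3 completes the proof. ∎

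The constant $R(\gamma)$ cannot be lowered, even for scalar affine modes.

**Theorem 11** *Let $\gamma\in(0,1)$, $R'<R(\gamma)$, and let $U\subset\mathbb R^m$ be bounded. There is an unconstrained system with affine contracting modes on $[0,1]$ and continuous piecewise linear costs such that $\kappa(\theta)\ge R'$ for all $\theta\in U$.*

*Proof:* Choose $\mathcal A\subset S^k$ of size $F(k,0)$ on which $\phi$ is constant, and two distinct modes $\mathrm a,\mathrm b$. A *frame* is a sequence

$$\mathrm b^{k+1}\,\mathrm a\,u_1\,\mathrm a\,u_2\,\mathrm a\cdots u_p\,\mathrm a,\qquad u_i\in\mathcal A,$$

of length $T=k+2+p(k+1)$. All frames have the same usage. In a concatenation of frames, $\mathrm b^{k+1}$ occurs only at the start of a frame. So any $2T$ consecutive symbols determine the frame boundaries.

Number the modes $0,\dots,M-1$ and set $f_\sigma(x)=(x+2\sigma)/(2M-1)$. The intervals $X_w$ with $|w|=2T$ are disjoint. On $X_w$, put $g(x,\sigma)=0$ if $w\sigma$ occurs in a concatenation of frames, and $g(x,\sigma)=\Lambda$ otherwise. Interpolate linearly between the intervals, and choose $\Lambda>\bar H\sup_U\|\theta\|_1$.

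Start in $X_w$, where $w$ consists of two frames. A sequence first pays $\Lambda$ at the step $t$ where it stops being a prefix of a concatenation of frames. Replacing it from step $t$ by a continuation in frames saves at least $\gamma^t\Lambda$, and adds at most $\gamma^t\bar H\|\theta\|_1$ in price. Hence only concatenations of frames can be optimal. They all have the same cost, so they are all optimal.

It follows that $W_{jT}\ge F(k,0)^{pj}$ and $\kappa(\theta)\ge F(k,0)^{p/T}$. This exceeds $R'$ when $k$ and then $p$ are chosen large. ∎

In these systems the work is really done by OP. Normalize the priced stage costs to be at least one. While an optimal prefix of length $d$ remains unexpanded, the lower end of the interval is at most $V_\theta(x)-\gamma^d$. So $n(\varepsilon)=\Omega(\varepsilon^{-\log R'/\log(1/\gamma)})$ for $1<R'<R(\gamma)$.

Theorems 10 and 11 together give the classification.

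**Corollary 12** *Under standard pricing, the following are equivalent for $\gamma\in(0,1)$.*

*(i) $\gamma$ is not a root of a nonzero polynomial with coefficients $-1,0,1$.*

*(ii) Every system satisfying Assumption 1 has $\kappa(\theta)=1$ outside a set of prices of dimension at most $M-2$.*

*(iii) Every system satisfying Assumption 1 has $\kappa(\theta)=1$ for a dense set of prices.*

Contraction cannot be replaced by boundedness of trajectories, which is the stability assumption of [7].

**Proposition 13** *For every $\gamma\in(0,1)$, there are two linear modes on $\mathbb R^2$, nonexpansive in a common norm, and linear stage costs, such that $\kappa(\theta)>1$ on an interval of prices.*

*Proof:* Put $p=(2-\gamma)/(1-\gamma)$ and $\mu=1-1/p$. For $\sigma=\pm1$, take

$$f_\sigma(y,z)=(y+\sigma z,\ \mu z),\qquad g=\sigma y,\qquad s(\sigma)=\sigma.$$

The modes are nonexpansive in the norm $|y|+p|z|$. Work in its ball of radius $p$, start from $(0,1)$, and let $|\theta|\le p$. With $u=y+\theta$, the priced stage cost is $\sigma u$.

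We claim that $|u_t|\le pz_t$ along an optimal path. This is true at $t=0$. Flipping one mode changes the present cost by $2|u|$, and the discounted future cost by at most $2z\gamma/(1-\gamma)=2(p-2)z$. So if $|u|>(p-2)z$, the optimal mode is $-\operatorname{sign}u$. Whether or not this inequality holds, $|u_t|\le pz_t$ then implies $|u_{t+1}|\le(p-1)z_t=pz_{t+1}$, which proves the claim.

After $t$ optimal steps, every continuation therefore keeps $|u|\le2p\mu^t$, and has regret $O((\gamma\mu)^t)$. Taking $t=d\log\gamma/\log(\gamma\mu)+O(1)$ puts all $2^{d-t}$ continuations in $\mathcal T_d$. Hence $\kappa(\theta)\ge2^{\log\mu/\log(\gamma\mu)}>1$. ∎

## 5 Limit cycles and closed-loop optimality

The equality $\kappa=1$ still allows the tree to widen slowly. To exclude this, we must also avoid coincidences between infinite sequences of low complexity.

Let $E$ be the set of $\gamma\in(0,1)$ that are zeros of some series $\sum_td_tz^t$ with the following properties: the $d_t$ are integers bounded by $H$, $d_0\ne0$, and the sequence $(d_t)$ has $e^{o(\ell)}$ distinct blocks of length $\ell$. The set $E$ depends only on $H$. It contains all resonant discount factors.

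**Lemma 14** $\dim E=0$.

*Proof:* Fix $\rho<1$ and $a>0$. Each sequence $(d_t)$ as above is a concatenation of blocks from some set $\mathcal W$ of at most $e^{a\ell}$ blocks of a common length $\ell$. There are countably many pairs $(\ell,\mathcal W)$, so we fix one.

Truncating after $j$ blocks leaves one of at most $e^{a\ell j}$ polynomials. At a zero $\gamma\le\rho$ of the series, the truncation has modulus at most $H\rho^{\ell j}/(1-\rho)$. By Lemma 7, for large $j$ these zeros are covered by $Ze^{a\ell j}$ intervals of length $C\rho^{\ell j/Z}$. Their dimension is at most $aZ/\log(1/\rho)$. Let $a\to0$, and then $\rho\to1$. ∎

**Theorem 15** *Let Assumption 1 hold and let $\gamma\notin E$. There is a closed set $\Theta'$ with $\dim\Theta'\le m-1$ such that, for each $\theta\notin\Theta'$, there is an integer $L$ with the following properties, for all initial states.*

*(i) On an optimal path, every edge after the first $L$ is a fixed function of the preceding $L$ edges. The path is eventually periodic, and the state converges exponentially to one of finitely many periodic orbits.*

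*(ii) $\sup_dW_d<\infty$ and $n(\varepsilon)=O(\log1/\varepsilon)$.*

*(iii) Run OP in receding horizon with a sufficiently large fixed budget, applying the first edge of each returned path. Then at every step $t\ge L$, the applied edge is the unique optimal edge at the current state.*

*Proof:* Call $\theta$ *locked* if, for some $L$, no two members of $\mathcal L_{L+1}(\theta)$ share their first $L$ edges. By Lemma 4(i), the locked prices form an open set. Let $\Theta'$ be its complement.

*Dimension of $\Theta'$.* Since $\gamma$ is not resonant, Theorem 10 gives $h=0$ outside a set of dimension at most $m-1$. Fix $\theta_0$ with $h(\theta_0)=0$.

We claim that there are $r>0$, $\ell_1$ and a rational cube $U\ni\theta_0$ with the following property. At any price in $U$, two infinite paths that leave the same vertex by different edges, and are each $\lambda^{\ell_1}$-good from some state, have usages more than $r$ apart.

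Otherwise, compactness of the state and path spaces yields two paths with equal usage that leave the same vertex by different edges, each optimal at $\theta_0$ from some state. Their first labels differ. So some coordinate of the difference of their usage sequences $(s(\sigma_t))_t$ is a sequence $(d_t)$ with $d_0\ne0$ and $\sum_td_t\gamma^t=0$. It has at most $N_\ell(\theta_0)^2=e^{o(\ell)}$ blocks of length $\ell$. This contradicts $\gamma\notin E$, and proves the claim.

Given $a>0$, shrink $U$ so that $h(U)<a\log(1/\lambda)$. If $\theta\in U$ is not locked, then for each $\ell\ge\ell_1$ some $w\in\mathcal L_\ell(U)$ has two extensions in $\mathcal L_{\ell+1}(\theta)$. Continuing them optimally shows that $D_\theta(w)>r$.

By Lemma 5, $\Theta'\cap U$ is covered by $Cr^{-2}N_\ell(U)\lambda^{-(m-1)\ell}$ cells of mesh $\lambda^\ell$. Its dimension is therefore at most $m-1+a$. Countably many such cubes cover $\{h=0\}$, and $a$ is arbitrary. Hence $\dim\Theta'\le m-1$.

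*Consequences of locking.* On any $\lambda^{L+1}$-good path, each window of $L+1$ edges belongs to $\mathcal L_{L+1}(\theta)$. So its last edge is determined by the other $L$. An infinite path of this kind is generated by iterating a map on a finite set, and it eventually repeats one of finitely many cycles $v$. The compact sets $X_{v^j}$ are nested and shrink exponentially to a fixed point of $f_v$. This proves (i).

Choose $j$ with $\Gamma\gamma^j\le\lambda^{L+1}$. By (4), a member of $\mathcal T_d(x)$ is determined by its first $L$ and last $j$ edges. Thus $W_d\le M^{L+j}$, and Lemma 3 gives (ii).

Finally, take any budget of at least $1+n(\lambda^{L+1})$. By Lemma 3, the closed-loop path is $\lambda^{L+1}$-good. At a step $t\ge L$, the path up to that step remains good if the applied edge is replaced by any optimal edge. By locking, the two edges coincide. This proves (iii). ∎

Under a minimum dwell time $\delta$, part (ii) says that the complexity measure $K$ of [7] takes its smallest possible value, $K=1$.

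## 6 Examples

### 6.1 Set-point tracking with quantized inputs

Consider $x_{t+1}=Ax_t+Bu_t$, where $A$ is Schur stable and $u_t$ belongs to a finite set $S\subset\mathbb Z^m$ with at least two elements. Take $s(u)=u$. The stage cost is $\|C_yx_t-r\|_2^2$, with set-point $r\in\mathbb R^p$, plus any penalty depending on the edge. Switching constraints are allowed. Assumption 1 holds on any sufficiently large ball of a norm in which $A$ contracts. Fix such a ball as the state space.

Here the set-point is already a price, so nothing has to be added to the problem.

**Corollary 16** *Suppose that $\Phi=\gamma C_y(I-\gamma A)^{-1}B$ has rank $m$. Then the conclusions of Theorem 10 hold for all set-points outside a set of dimension at most $p-1$. If $\gamma\notin E$, the conclusions of Theorem 15 hold outside a closed set of dimension at most $p-1$.*

*Proof:* Summing the dynamics gives $\sum_t\gamma^tx_t=(I-\gamma A)^{-1}(x_0+\gamma B\phi)$. Expand the square in the cost. Up to a term independent of the inputs, the cost at set-point $r$ equals the cost at set-point zero with price $\theta=-2\Phi^\top r$. All regrets and one-step losses therefore agree. The map $r\mapsto\theta$ is linear and onto, so taking preimages increases dimension by at most $p-m$. ∎

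In particular, take a stable single-input, single-output plant of any order, with $\Phi\ne0$ and $\gamma\notin E$. Its optimal quantized control ends in a limit cycle for every set-point outside a closed set of dimension zero.

### 6.2 Nonlinear modes: Double tank

The double tank in [7] has dynamics $\dot x_1=u-\sqrt{x_1}$ and $\dot x_2=\sqrt{x_1}-\sqrt{x_2}$, with $u\in\{1,2\}$. Its stage cost is $2(x_2-3)^2$ and $\gamma=0.98$.

The square $[1,4]^2$ is invariant and contains the initial state used there. On this square, the variational equation is $\dot v_1=-av_1$, $\dot v_2=av_1-bv_2$, with $a,b\in[1/4,1/2]$. So the norm $2|v_1|+|v_2|$ decays at rate at least $1/8$. The exactly sampled modes satisfy Assumption 1 with $\lambda=e^{-T_s/8}$, where $T_s$ is the sampling time.

Charge a price $\theta$ for each step of high inflow. Since $0.98$ is rational, Theorem 10(ii) applies. For all $\theta$ outside a set of dimension zero, with or without a dwell time, $\kappa=1$ and $n(\varepsilon)\le\exp(C(\log1/\varepsilon)^\nu)$ for some $\nu<1$. The same holds for the worst-case problem. Without a dwell time, the general bound is of order $\varepsilon^{-34.3}$.

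## 7 Conclusions and future work

For contracting switched systems with Lipschitz costs, the largest branching factor that can persist under changes of price is $R(\gamma)$. Under standard pricing it equals one, unless $\gamma$ is a root of a polynomial with coefficients $-1,0,1$. For discount factors outside a set of dimension zero, almost every price also gives optimal limit cycles and exact receding-horizon control after a transient.

These results are asymptotic. Their constants depend on the price and are not estimated here, and they do not decide whether a particular price is exceptional. The condition on $\gamma$ in Corollary 12 is explicit, whereas that in Theorem 15 is not: we do not know whether $0.98\in E$. It is open whether Theorem 15 holds for all rational discount factors under standard pricing. Systems that combine controlled and stochastic switches are another natural next step.
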